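\documentclass{amsproc}
\usepackage{amssymb}
\DeclareMathOperator{\modu}{mod}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gnp}{G(n,p)}
\newcommand{\Part}{\mathcal{A}}

\begin{document}

\title[A uniform bound on the modularity of $G(n,p)$]{A near-optimal uniform bound on the modularity of $\mathbf{G(n,p)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Modularity measures how well a graph splits into communities. Rybarczyk and Sulkowska proved that for $16.17\le np\ll n$ the modularity of $\Gnp$ is with high probability below $2.92/\sqrt{np}$. We show that for every $p=p(n)\in(0,1)$ it is with high probability at most $\frac43\sqrt{(1-p)/(np)}$. This statement becomes false if $4/3$ is replaced by $1.188$, so our constant is less than $13\%$ above the best possible one. When $np\to\infty$ we obtain the constant $1.14$, hence the worst case occurs at bounded average degree. We also show that for $1\le np\ll n$ the modularity is with high probability at least $\frac23/\sqrt{np}$.
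\end{abstract}

\maketitle

\section{Introduction}

Many clustering algorithms search for a vertex partition with a large value of \emph{modularity}, a score introduced by Newman and Girvan \cite{NG}. Random fluctuations alone can produce a high score \cite{GSA}. To interpret an observed value one therefore needs numerical bounds for a random graph of the same density.

For the binomial random graph $\Gnp$, Reichardt and Bornholdt \cite{RB} predicted the approximate value $0.97\sqrt{(1-p)/(np)}$ by methods of statistical physics. McDiarmid and Skerman \cite{MS20} established the order $1/\sqrt{np}$ for $np\ge1$ and $p$ bounded away from $1$, and they treated very dense graphs in \cite{MSdense}. Rybarczyk and Sulkowska \cite{RS} obtained an upper bound with an explicit constant close to $3$, which is the one recorded in the survey \cite{MSsurvey}. Since modularity is always below $1$, that bound gives no information when $np\le9$.

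We prove an upper bound with the constant $4/3$ and the factor $\sqrt{1-p}$, valid for all $p\in(0,1)$. It is nontrivial once $np$ exceeds $16/9$, and no bound valid for all $p$ can have the constant $1.188$. The main difficulty lies at bounded average degree, where we count whole partitions instead of estimating each part separately.

Section~\ref{S:results} contains the definitions, earlier results and our theorems. In Section~\ref{S:upper} we assemble the upper bound from three ranges of $np$, which are studied in Sections~\ref{S:giant} and~\ref{S:large}. Section~\ref{S:lower} deals with lower bounds. Elementary inequalities are verified in the Appendix.

\section{Notation and statement of results}\label{S:results}

Asymptotic notation refers to $n\to\infty$, and $f\ll g$ means $f=o(g)$. An event holds with high probability (whp) if its probability tends to $1$. The graph $\Gnp$ has vertex set $[n]=\{1,\dots,n\}$ and contains each possible edge independently with probability $p=p(n)$. For a vertex set $S$ we write $e(S)$ for the number of edges inside $S$ and $\vol(S)$ for the sum of the degrees of its vertices. The number of edges between disjoint sets $S$ and $T$ is $e(S,T)$.

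\begin{definition}[\cite{NG}]
For a graph $G$ with $m\ge1$ edges and a partition $\Part$ of its vertices let
\[
\modu_\Part(G)=\sum_{S\in\Part}\left(\frac{e(S)}{m}-\frac{\vol(S)^2}{4m^2}\right),\qquad \modu(G)=\max_\Part\modu_\Part(G).
\]
A graph without edges has modularity $0$.
\end{definition}

The following two theorems are the closest earlier results.

\begin{theorem}[Theorem 6 of \cite{MSdense}]\label{T:MS}
For each $\varepsilon>0$ there is $a>0$ such that, if $1/n\le p\le1-(1+\varepsilon)/n$, then whp $\modu(\Gnp)\ge a\sqrt{(1-p)/(np)}$.
\end{theorem}

\begin{theorem}[\cite{RS}]\label{T:RS}
If $16.17\le np\ll n$, then whp
\[
\modu(\Gnp)\le\frac{3+2\sqrt2}{2\sqrt{np}}\approx\frac{2.91}{\sqrt{np}}.
\]
\end{theorem}

It is remarked in \cite{RS} that the constant $3.06$ works for all $np\ll n$, and $2.43$ works if also $np\to\infty$. Our main result removes both restrictions in Theorem~\ref{T:RS} and more than halves each of these constants.

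\begin{theorem}\label{T:main}
For every $p=p(n)\in(0,1)$, whp
\[
\modu(\Gnp)\le\frac43\sqrt{\frac{1-p}{np}}.
\]
If $np\to\infty$, then $4/3$ may be replaced by $1.14$.
\end{theorem}

In \cite{MS20,MSdense} the order of magnitude in Theorem~\ref{T:MS} is matched from above for $p$ bounded away from $1$ and for $1-p=\Theta(1/n)$. It is now matched in the whole range.

\begin{corollary}
If $\varepsilon>0$ is fixed and $1/n\le p\le1-(1+\varepsilon)/n$, then whp $\modu(\Gnp)=\Theta\big(\sqrt{(1-p)/(np)}\big)$.
\end{corollary}

For small average degree we prove a more precise bound. Given $d>1$, let $\lambda>0$ solve $d=\lambda/(1-e^{-\lambda})$, and put
\begin{equation}\label{E:param}
g=1-e^{-\lambda},\qquad B=\frac\lambda2\coth\frac\lambda2-1,\qquad M=\frac d{2g}=\frac{1+B}{1-e^{-2\lambda}}.
\end{equation}
Both $d$ and $B$ increase with $\lambda$. For $L,\beta>0$ define
\begin{align*}
R(L,\beta)&=\beta\left(\tfrac43(1+L)\sqrt{e(4+L)}+2(2+L)e^{1-\beta}\right),\\
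\Phi&=L+\frac{e^{-\beta}}{2L}+B\ln\frac{\lambda}{2L}-\ln\frac{\sinh(\lambda/2)}{\lambda/2}.
\end{align*}

\begin{theorem}\label{T:giant}
Let $np\to d\in(1,\infty)$, and let $L,\beta>0$ be constants with
\begin{equation}\label{E:cond}
\tfrac12LMe^\beta<R(L,\beta).
\end{equation}
Then whp
\[
\modu(\Gnp)\le1-\frac{B-\Phi/\beta}{M}+o(1).
\]
\end{theorem}

The next theorem shows how much room for improvement is left. Its proof combines known constructions, which are credited in Section~\ref{S:lower}.

\begin{theorem}\label{T:lower}\leavevmode
\begin{enumerate}
\item[(i)] If $np\to d\in(1,\infty)$, then whp $\modu(\Gnp)\ge1-B/M-o(1)$. In particular, for $np=1.4/(1-e^{-1.4})=1.858\ldots$, whp
\[
\modu(\Gnp)>1.188/\sqrt{np}.
\]
\item[(ii)] If $1\le np\ll n$, then whp $\modu(\Gnp)\ge2/(3\sqrt{np})$.
\end{enumerate}
\end{theorem}

\begin{remark}
Thus whp $\frac23\le\sqrt{np}\,\modu(\Gnp)\le\frac43$ whenever $1\le np\ll n$. For $np\to2$, Theorem~\ref{T:lower}(i) and Theorem~\ref{T:giant} with $(L,\beta)=(0.18,5.55)$ give $0.838\le\modu(\Gnp)\le0.895$ whp. For large constant $np$, the lower bound of \cite{RS}, with a constant close to $0.763$, is stronger than (ii).

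We do not determine the best constant valid for all $p$. It lies between $1.188$ and $4/3$. Since $1.14<1.188$, it cannot be found from the asymptotics for $np\to\infty$.
\end{remark}

\section{Upper bound on the modularity of $\mathbf{G(n,p)}$ -- proof of Theorem~\ref{T:main}}\label{S:upper}

We use one lemma for each range of the average degree. The first, proved in the Appendix, selects the parameters in Theorem~\ref{T:giant}. The other two are proved in Section~\ref{S:large}.

\begin{lemma}\label{L:small}
For every $d\in[16/9,8]$ there are $L,\beta>0$ satisfying \eqref{E:cond} and $1-(B-\Phi/\beta)/M<4/(3\sqrt d)$.
\end{lemma}

\begin{lemma}\label{L:medium}
If $np\to d\in[8,\infty)$, then whp $\modu(\Gnp)\le1.333/\sqrt d$.
\end{lemma}

\begin{lemma}\label{L:large}
If $p\in(0,1)$ and $np\to\infty$, then whp
\[
\modu(\Gnp)\le1.14\sqrt{(1-p)/(np)}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:main}]
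The second assertion is Lemma~\ref{L:large}. For the first, every subsequence has a further subsequence along which $np$ tends to some $d\in[0,\infty]$, so we may assume that $np\to d$. The case $d=\infty$ is already covered. Otherwise $p\to0$. For $d<16/9$ the claimed bound eventually exceeds $1$. For $16/9\le d\le8$ apply Theorem~\ref{T:giant} and Lemma~\ref{L:small}, and for $8<d<\infty$ apply Lemma~\ref{L:medium}.
\end{proof}

\section{Partitions of the giant component -- proof of Theorem~\ref{T:giant}}\label{S:giant}

Splitting a part into its connected components does not decrease the modularity score, so it is enough to count partitions with connected parts. Connectivity of a single part was exploited for random cubic graphs by Lichev and Mitsche \cite{LM}.

We need two classical facts. First, if $np\to d\in(1,\infty)$, then whp $\Gnp$ has $m$ edges and a component with $N$ vertices and $m_1$ edges, where
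\begin{equation}\label{E:ER}
N=(g+o(1))n,\qquad m_1=(1+B+o(1))N,\qquad m=(M+o(1))N,
\end{equation}
and all other components have $O(\ln n)$ vertices (see \cite[Chapter 5]{JLR}). Second, by the formula of Bender, Canfield and McKay \cite{BCM}, if $m_1/N\to\frac\lambda2\coth\frac\lambda2$ with $\lambda>0$ fixed, then the number of connected graphs on $[N]$ with $m_1$ edges is
\begin{equation}\label{E:BCM}
e^{o(N)}(N/\lambda)^{m_1}\big(2\sinh(\lambda/2)\big)^N.
\end{equation}

The comparison with a digraph in the next proof is due to Biskup, Chayes and Smith \cite{BCS}.

\begin{lemma}\label{L:conn}
For $k\ge1$ and $\omega>0$, the sum of $\omega^{|E(F)|}$ over all connected graphs $F$ on $[k]$ is at most $(k\omega)^{k-1}\exp\big(k(k\omega)^2/24\big)$.
\end{lemma}

\begin{proof}
With $r=\omega/(1+\omega)$, the sum equals $(1+\omega)^{k(k-1)/2}$ times the probability that $G(k,r)$ is connected. A search from vertex $1$ examines each pair at most once. Hence this is also the probability that all vertices are reachable from $1$ in a digraph whose arcs appear independently with probability $r$. That event requires each of the other $k-1$ vertices to have an incoming arc, so its probability is at most $(1-(1+\omega)^{-k})^{k-1}$. The sum is therefore at most
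\[
\big((1+\omega)^{k/2}-(1+\omega)^{-k/2}\big)^{k-1}\le\big(2\sinh(k\omega/2)\big)^{k-1}.
\]
It remains to use $\sinh y\le ye^{y^2/6}$.
\end{proof}

The proof of the following inequality is in the Appendix.

\begin{lemma}\label{L:v}
Let $L,\beta,M'>0$ satisfy $\frac12LM'e^\beta\le R(L,\beta)$. There is an increasing function $v:(0,1]\to(0,\infty)$ with $v(t)\to0$ as $t\to0$ such that, for all $t\in(0,1]$, with $v=v(t)$ and $c=2Le^{\beta-v}t$,
\[
L(1-t)e^{-v}-v+\frac{c^2}{24}+\frac{M'v^2}{4\beta t}\le L.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:giant}]
By \eqref{E:cond} we can fix $M'>M$ to which Lemma~\ref{L:v} applies. Condition on the vertex set of the giant component $H$, on $m_1$, and on the rest of the graph, with typical values as in \eqref{E:ER}. Then $m\le M'N$ for large $n$, and $H$ is uniform among connected graphs with these vertices and $m_1$ edges. Let
\[
W(H)=\max_\Part\sum_{S\in\Part}\left(e(S)-\frac{\vol(S)^2}{4m}\right),
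\]
where $\Part$ runs over partitions of $H$ into connected parts. The other components contain $m-m_1$ edges, so
\begin{equation}\label{E:W}
m\cdot\modu(\Gnp)\le W(H)+m-m_1.
\end{equation}

Fix a partition $\Part$ of the $N$ vertices, and put $t_S=|S|/N$ and $v_S=v(t_S)$. Give a pair of vertices lying in parts $S$ and $T$ the weight
\[
\frac{2L}N\exp\left(\beta\mathbf 1_{\{S=T\}}-\frac{v_S+v_T}2\right),
\]
and let $w_\Part(H)$ be the product of the weights of the edges of $H$. Then
\[
w_\Part(H)=\Big(\frac{2L}N\Big)^{m_1}\exp\Big(\sum_{S\in\Part}\big(\beta e(S)-\tfrac12v_S\vol(S)\big)\Big).
\]
Since $\frac12v_S\vol(S)\le\frac{\beta\vol(S)^2}{4m}+\frac{mv_S^2}{4\beta}$, we obtain
\begin{equation}\label{E:sum}
\Big(\frac{2L}N\Big)^{m_1}\sum_He^{\beta W(H)}\le\sum_\Part\exp\Big(\sum_{S\in\Part}|S|\frac{M'v_S^2}{4\beta t_S}\Big)\sum_Fw_\Part(F).
\end{equation}
Here $F$ runs over all graphs, with any number of edges, in which every part of $\Part$ is connected.

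The sum over $F$ factorizes. A pair of weight $\omega$ joining different parts contributes the factor $1+\omega\le e^\omega$. By the Cauchy--Schwarz inequality the total weight of these pairs is
\[
\frac LN\Big(\Big(\sum_S|S|e^{-v_S/2}\Big)^2-\sum_S|S|^2e^{-v_S}\Big)\le\sum_S|S|\,L(1-t_S)e^{-v_S}.
\]
Put $\omega_0=2Le^\beta/N$. By Lemma~\ref{L:conn}, the pairs inside a part $S$ of size $k$ contribute at most
\[
a_k\exp\big(k(-v_S+c_S^2/24)\big),\qquad a_k=(k\omega_0)^{k-1}e^{v(k/N)},\quad c_S=2Le^{\beta-v_S}t_S.
\]
Lemma~\ref{L:v} now bounds the right side of \eqref{E:sum} by $e^{LN}\sum_\Part\prod_{S\in\Part}a_{|S|}$.

The last sum is $N!$ times the coefficient of $z^N$ in $\exp(\sum_{k=1}^Na_kz^k/k!)$. Evaluating this series at $z=1/(e\omega_0)$ bounds the sum by
\[
N!\,(e\omega_0)^N\exp\Big(\frac1{\omega_0}\sum_{k=1}^N\frac{k^{k-1}e^{-k}}{k!}e^{v(k/N)}\Big)=(2Le^\beta)^N\exp\Big(\frac{Ne^{-\beta}}{2L}+o(N)\Big).
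\]
We used Stirling's formula, the identity $\sum_{k\ge1}k^{k-1}e^{-k}/k!=1$, and dominated convergence.

Dividing \eqref{E:sum} by $(2L/N)^{m_1}$ and by \eqref{E:BCM} gives
\[
\E e^{\beta W(H)}\le\exp\big(N(\beta+\Phi+o(1))\big).
\]
By Markov's inequality, whp $W(H)\le N(1+\Phi/\beta+o(1))$. Together with \eqref{E:ER} and \eqref{E:W} this proves the theorem.
\end{proof}

\section{Larger average degree -- proofs of Lemmas~\ref{L:medium} and~\ref{L:large}}\label{S:large}

For $d\ge8$ we merge all parts that contribute little to the score before applying a first moment bound. A rescaling then treats all these values of $d$ together. Let
\[
\psi_s(b)=\ln(1-s+se^b)-bs.
\]
The required property of this function is proved in the Appendix.

\begin{lemma}\label{L:psi}
For each $s\in(0,1]$ there is $\beta(s)\ge8/3$ such that for all $\kappa\ge1$
\[
\frac85\exp\Big(\frac{\kappa^2}2\psi_s\Big(\frac{\beta(s)}\kappa\Big)\Big)-\frac{\beta(s)+\ln s}4\le\frac{17}8.
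\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{L:medium}]
Put $\kappa=\sqrt{d/8}\ge1$ and condition on the number of edges $m=(4\kappa^2+o(1))n$. Dinh and Thai \cite{DT} showed that every graph $G$ has a partition into at most $k$ parts with score at least $(1-1/k)\modu(G)$. We take $k=1000$. For a partition $(S_i)$ into at most $k$ parts set
\[
t_i=\frac{|S_i|}n,\quad s_i=\frac{\vol(S_i)}{2m},\quad\mu_{ii}=\frac{e(S_i)}m,\quad\mu_{ij}=\frac{e(S_i,S_j)}{2m}\quad(i\ne j),
\]
and $q_i=\mu_{ii}-s_i^2$. Thus $\sum_j\mu_{ij}=s_i$, and the score is $\sum_iq_i$. With $0\ln0=0$, let
\[
D=\sum_{i,j}\mu_{ij}\ln\frac{\mu_{ij}}{t_it_j}=\sum_{i,j}\mu_{ij}\ln\frac{\mu_{ij}}{s_is_j}+2\sum_is_i\ln\frac{s_i}{t_i}.
\]
We claim that whp, simultaneously for all these partitions,
\begin{equation}\label{E:entropy}
\kappa^2D\le\frac14\sum_it_i\ln\frac1{t_i}+o(1).
\end{equation}
Draw $m$ independent uniform pairs from $[n]^2$. They form a simple graph with probability bounded away from $0$, and that graph is then uniform. So it suffices to prove the claim in this model. For a fixed partition the edge counts are multinomial, and a given matrix $\mu$ has probability at most $e^{-mD}$. At most $\exp(n\sum_it_i\ln(1/t_i))$ partitions have given part sizes, and there are $n^{O(1)}$ choices of $(t,\mu)$. Hence whp all partitions satisfy $mD\le n\sum_it_i\ln(1/t_i)+\sqrt n$, which gives \eqref{E:entropy}.

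Let $\Part$ have at most $k$ parts, and let $I$ index those with $\kappa q_i>t_i/4$. Merge the remaining parts, if any, into one part $S_0$. We apply \eqref{E:entropy} to the merged partition. For $i\in I$ put $\beta_i=\beta(s_i)$ and $y_i=\kappa^2\psi_{s_i}(\beta_i/\kappa)$, and put $\beta_0=y_0=0$.

Nonnegativity of relative entropy gives, for every $i$ and $b$,
\[
\sum_j\mu_{ij}\ln\frac{\mu_{ij}}{s_is_j}\ge b\mu_{ii}-s_i\ln(1-s_i+s_ie^b)=bq_i-s_i\psi_{s_i}(b).
\]
Take $b=\beta_i/\kappa$. As $\kappa\ge1$ and $\sum_is_i\ln(s_i/t_i)\ge0$, we get
\[
\kappa^2D\ge\sum_{i\in I}(\beta_i\kappa q_i-s_iy_i)+2\sum_is_i\ln\frac{s_i}{t_i}.
\]
By the definition of $I$ and by \eqref{E:entropy},
\begin{equation}\label{E:T}
\frac83\Big(\kappa\modu_\Part(\Gnp)-\frac14\Big)\le\sum_{i\in I}\beta_i\Big(\kappa q_i-\frac{t_i}4\Big)\le\sum_iT_i+o(1),
\end{equation}
where the last sum is over the parts of the merged partition and
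\[
T_i=s_iy_i-2s_i\ln\frac{s_i}{t_i}+\frac{t_i}4\Big(\ln\frac1{t_i}-\beta_i\Big).
\]

Let $a=2\ln(5/4)-2$. The inequality $\ln x\le x-1$ yields
\[
sy-2s\ln\frac st\le as+\frac85te^{y/2},\qquad t\ln\frac1t\le t\ln\frac1s+s-t.
\]
By these inequalities and Lemma~\ref{L:psi}, $T_i\le(a+\frac14)s_i+\frac{15}8t_i$ for $i\in I$. For $S_0$ use the first inequality with $y=-1/4$. Writing $\eta=\frac{15}2-\frac{32}5e^{-1/8}>1.852$, we obtain
\[
T_0-\Big(a+\frac14\Big)s_0-\frac{15}8t_0\le\frac{t_0}4\Big(\ln\frac1{t_0}-\eta\Big)\le\frac{e^{-1-\eta}}4<0.0145.
\]
Since $\sum_is_i=\sum_it_i=1$, it follows that $\sum_iT_i\le a+\frac{17}8+0.0145<0.586$. Now \eqref{E:T} gives $\kappa\modu_\Part(\Gnp)\le0.47$ for large $n$. Finally, $0.47\sqrt8/0.999<1.333$.
\end{proof}

When the degree grows it is enough to treat each part separately, as in \cite{RS}. We use a single weighted edge count in place of the three counts considered there. Its expectation is negative, which allows $p$ to be arbitrarily close to $1$.

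\begin{proof}[Proof of Lemma~\ref{L:large}]
Write $d=np$ and $\sigma=\sqrt{d(1-p)}$. Whp the number of edges is $m=(1+o(1))nd/2$. For $|S|=tn$ put $f=\mathbf 1_S-t$ and
\[
Y(S)=\sum_{\{u,w\}\in E}f(u)f(w)=e(S)-t\vol(S)+t^2m\ge e(S)-\frac{\vol(S)^2}{4m}.
\]
It suffices to show that whp
\begin{equation}\label{E:Y}
Y(S)\le0.5698\,\sigma|S|\quad\text{for all }S\subseteq[n],
\end{equation}
since summing over the parts then bounds every score by $(1.1396+o(1))\sigma/d$. As $Y(S)=Y([n]\setminus S)$ and $Y(\emptyset)=0$, we may assume that $0<t\le1/2$.

\smallskip
\noindent\textbf{Case $t<d^{-2}$.} This case occurs only if $d<\sqrt n$, and then $\sigma\ge\sqrt{d/2}$. The probability that some such $S$ spans at least $3|S|$ edges is at most
\[
\sum_{1\le k<n/d^2}\Big(\frac{en}k\Big)^k\Big(\frac{ekp}6\Big)^{3k}\le\sum_{k\ge1}d^{-k}=o(1).
\]
So whp all these sets satisfy $Y(S)\le e(S)+t^2m\le4|S|=o(\sigma|S|)$.

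\smallskip
\noindent\textbf{Case $d^{-2}\le t\le1/2$.} We have $\E Y(S)=-pnt(1-t)/2$. The variable $Y(S)-\E Y(S)$ is a sum of independent centred terms, each at most $b=1-p+pt(1-t)$, with total variance at most $V=\sigma^2nt^2(1-t)^2/2$. By Bernstein's inequality \cite[Theorem 2.10]{BLM}, it exceeds $\sqrt{2Vx}+bx/3$ with probability at most $e^{-x}$.

Take $x=1.01\,nh(t)$, where $h(t)=-t\ln t-(1-t)\ln(1-t)$. The failure probabilities sum to at most
\[
\sum_{1\le k\le n/2}e^{-0.01nh(k/n)}\le\sum_{1\le k\le n/2}(k/n)^{0.01k}=o(1).
\]
Moreover, $pt(1-t)x/3\le-\E Y(S)$ and
\[
(1-p)x/3\le\sigma|S|\ln(ed^2)/\sqrt d=o(\sigma|S|).
\]
Thus whp, uniformly over these sets,
\[
Y(S)\le\sigma|S|\big((1-t)\sqrt{1.01h(t)}+o(1)\big).
\]
The tangent to $h$ at $1/5$ gives $h(t)\le\ln5-(1-t)\ln4$. Consequently
\[
(1-t)^2h(t)\le\frac{4(\ln5)^3}{27(\ln4)^2}<0.3214.
\]
Since $\sqrt{1.01\cdot0.3214}<0.5698$, we obtain \eqref{E:Y}.
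\end{proof}

\section{Lower bounds on the modularity of $\mathbf{G(n,p)}$ -- proof of Theorem~\ref{T:lower}}\label{S:lower}

\begin{proof}[Proof of Theorem~\ref{T:lower}(i)]
By cutting a spanning tree into pieces, Prokhorenkova, Pra{\l}at and Raigorodskii \cite{PPR} showed that a connected graph with $N\to\infty$ vertices, $m_1$ edges and maximum degree $o(N)$ has modularity at least $N/m_1-o(1)$. Whp this applies to the giant component. Use its optimal partition, and make every other component a separate part. By \eqref{E:ER}, the resulting score is whp at least
\[
(N+m-m_1)/m-o(1)=1-B/M-o(1).
\]
For $\lambda=1.4$ we have $1-B/M>0.8716$ and $\sqrt d>1.3631$. The product of these numbers exceeds $1.188$.
\end{proof}

For bounded degree, part (ii) follows from a result of Banks, Moore, Neeman and Netrapalli.

\begin{theorem}[Theorem 1 of \cite{BMNN}]\label{T:BMNN}
Fix an integer $k\ge3$, $d>0$ and $\theta\in(0,1)$. Label $n$ vertices independently and uniformly from $[k]$. Join pairs independently, with probability $d(1+(k-1)\theta)/n$ if their labels agree and $d(1-\theta)/n$ otherwise. If $d\theta^2<2\ln(k-1)/(k-1)$, then a graph property holds whp in this model if and only if it holds whp in $G(n,d/n)$.
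\end{theorem}

For growing degree we use a four-part version of the greedy assignment applied to preferential attachment graphs in \cite{PPR}.

\begin{proof}[Proof of Theorem~\ref{T:lower}(ii)]
Passing to subsequences, we may assume that $np$ converges or tends to infinity.

Suppose that $np\to d\in[1,\infty)$. Theorem~\ref{T:BMNN} applies with $k=6$ and $\theta=0.802/\sqrt d$. The partition by labels whp has score $5\theta/6+o(1)$. Therefore whp $\modu(G(n,d/n))\ge0.668/\sqrt d$. The graphs $G(n,d/n)$ and $\Gnp$ can be coupled so that whp they differ in $o(n)$ edges. This changes every score by $o(1)$, and the claim follows.

Now let $d=np\to\infty$ with $p\to0$. Add the vertices one at a time to four initially empty classes $S_1,\dots,S_4$. Given the past, the numbers $Z_j$ of neighbours of vertex $i$ in the current classes are independent binomial variables. Generate each $Z_j$ by applying its quantile function to an independent uniform variable $U_j$ on $[0,1]$, and choose that many neighbours in $S_j$ uniformly. Put $i$ in the class $J$ with the largest $U_J$. Let $\xi_i=Z_J-p|S_J|$, with the size taken before $i$ is added.

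The chosen labels are independent and uniform. Hence whp, at every step $i$, all classes have size $i/4+O(n^{2/3})$. Given the past, $\xi_i$ has nonnegative mean and second moment at most $d$. By the central limit theorem, standardized binomial quantile functions converge in $L^2$ to the normal quantile function when the variance grows. So for fixed $\varepsilon>0$, for $i\ge\varepsilon n$ and for class sizes as above, the conditional mean of $\xi_i$ is $(\gamma+o(1))\sqrt{ip/4}$, uniformly. Here $\gamma=1.029\ldots$ is the expected maximum of four independent standard normal variables.

The associated martingale has variance at most $nd$. By Chebyshev's inequality, whp the final classes satisfy
\[
\sum_je(S_j)=p\sum_j\binom{|S_j|}2+\sum_i\xi_i\ge\frac{nd}8+\Big(\frac\gamma3-o(1)\Big)n\sqrt d.
\]
Also $m=nd/2+o(n\sqrt d)$ whp. Since $\E\sum_u|\deg(u)-d|=O(n\sqrt d)$, whp $\vol(S_j)/(2m)=1/4+o(d^{-1/4})$ for each $j$. These four fractions sum to $1$, so their squares sum to $1/4+o(d^{-1/2})$. The score is thus at least $(2\gamma/3-o(1))/\sqrt d>2/(3\sqrt d)$.
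\end{proof}

\appendix
\section{Proofs of Lemmas~\ref{L:v}, \ref{L:small} and~\ref{L:psi}}

\begin{proof}[Proof of Lemma~\ref{L:v}]
Put $P=v+L(1-e^{-v})$ and define $v(t)$ by
\[
2Le^\beta t=e^v\sqrt{8P}.
\]
The right side increases continuously from $0$ to $\infty$ with $v$, so $v(t)$ is increasing and tends to $0$ with $t$. We have $c=\sqrt{8P}$ and $Lte^{-v}=e^{-\beta}c/2$. After multiplication by $ce^v/v^2$, the required inequality becomes
\begin{equation}\label{E:P}
\frac{LM'e^\beta}{2\beta}\le\frac{4\sqrt2}3\cdot\frac{e^vP^{3/2}}{v^2}+4e^{-\beta}\,\frac{e^vP}{v^2}.
\end{equation}
Since $1-e^{-v}\ge ve^{-v/2}$, convexity of the exponential function gives $P\ge(1+L)v\exp(-Lv/(2+2L))$. Using $e^y\ge ey$, we deduce that
\begin{align*}
\Big(\frac{e^vP^{3/2}}{v^2}\Big)^2&\ge\frac{(1+L)^3}v\exp\Big(\frac{(4+L)v}{2+2L}\Big)\ge\frac{e(1+L)^2(4+L)}2,\\
\frac{e^vP}{v^2}&\ge\frac{1+L}v\exp\Big(\frac{(2+L)v}{2+2L}\Big)\ge\frac{e(2+L)}2.
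\end{align*}
So the right side of \eqref{E:P} is at least $R(L,\beta)/\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:small}]
The range $1.25\le\lambda\le8$ covers $16/9\le d\le8$. We divide it into the six intervals listed below. On each we take the listed $L$ and put $\beta=b-\ln(1+B)$, which exceeds $2$. Each row also specifies a function $Q$ of $B$, where $Q_*=\frac43\sqrt{(1+B)/2}-1$. In every listed inequality the left side is rounded up and the right side down.

\begin{center}\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|ccc|c|c|c}
$\lambda$&$L$&$b$&$Q$&$\max\frac12LMe^\beta<\min R$&$\Phi<\beta Q$, left end&$\Phi<\beta Q$, right end\\\hline
$[1.25,2]$&$0.2$&$5.5$&$0.45B$&$26.7<28.5$&$0.292<0.307$&$0.556<0.736$\\
$[2,3]$&$0.3$&$5.2$&$0.36B$&$27.7<28.3$&$0.528<0.555$&$1.023<1.110$\\
$[3,4]$&$0.6$&$4.6$&$0.34B$&$30.0<30.3$&$0.866<0.914$&$1.317<1.414$\\
$[4,5.5]$&$1.2$&$4.1$&$Q_*$&$36.3<36.4$&$1.169<1.206$&$1.648<1.755$\\
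$[5.5,7]$&$2$&$3.8$&$Q_*$&$44.8<45.4$&$1.539<1.584$&$1.870<1.948$\\
$[7,8]$&$2.5$&$3.7$&$Q_*$&$50.6<50.9$&$1.808<1.871$&$2.011<2.049$
\end{tabular}
\end{center}

\smallskip
\noindent\textbf{Step 1: condition \eqref{E:cond}.} The quantity $Me^\beta=e^b/(1-e^{-2\lambda})$ is largest at the left end of each interval. Since $(1-\beta)e^{-\beta}\ge-e^{-2}$, the function $R(L,\beta)$ increases with $\beta$, so it is smallest at the right end. The table compares these two values.

\smallskip
\noindent\textbf{Step 2: $\Phi<\beta Q$.} Regard both sides as functions of $B$. The derivative of $B\ln\lambda-\ln\frac{\sinh(\lambda/2)}{\lambda/2}$ with respect to $B$ is $\ln\lambda$, and $e^{-\beta}$ is linear in $B$. Thus $\Phi$ is convex. Put $y=1+B$. The second derivative of $\beta Q$ is $-\alpha(y+1)/y^2$ when $Q=\alpha B$, and $-y^{-2}-\frac{\sqrt2}6\beta y^{-3/2}$ when $Q=Q_*$. Thus $\beta Q$ is concave, and the endpoint values in the table suffice.

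\smallskip
\noindent\textbf{Step 3: $1-(B-Q)/M\le4/(3\sqrt d)$.} For $Q=\alpha B$ this says that
\begin{equation}\label{E:X}
(1-\alpha)X-\frac d2+\frac23\sqrt d\ge0,\qquad X=gB=\frac\lambda2-1+\Big(1+\frac\lambda2\Big)e^{-\lambda}.
\end{equation}
The derivative of $X$ with respect to $d$ is $g^2/2$, so $X$ is convex in $d$. Replacing $X$ by its tangent at the right end of the interval gives a concave lower bound for the left side of \eqref{E:X}. In the first three rows its values at the left and right ends exceed $(0.039,0.006)$, $(0.013,0.005)$ and $(0.010,0.004)$, respectively. This proves \eqref{E:X}.

For $Q=Q_*$ put $x=e^{-\lambda}\le e^{-4}$ and $q=4/(3\sqrt d)>0.47$. By \eqref{E:param}, $2(1+B)=d(1+x)$, and so
\[
1-\frac{B-Q_*}M=x^2+\frac{(1-x^2)q}{\sqrt{1+x}}\le x^2+q\Big(1-\frac x3\Big)\le q.
\]
Steps 2 and 3 together give the required strict inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:psi}]
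We first recall the unimodality behind the Kearns--Saul inequality \cite{KS,Sch}. Let $0<s<1/2$ and $\ell=\ln\frac{1-s}s$. Then $\psi_s''(u)=\frac14\cosh^{-2}\frac{u-\ell}2$, and for $b>0$
\[
b^3\Big(\frac{\psi_s(b)}{b^2}\Big)'=\int_0^{b/2}2y\big(\psi_s''(b/2+y)-\psi_s''(b/2-y)\big)\,dy.
\]
This has the sign of $2\ell-b$. Hence $\psi_s(b)/b^2$ increases on $(0,2\ell]$, and its maximum over $b>0$ is $K(s)/4$, where
\[
K(s)=\frac{1-2s}\ell=\int_0^1s^u(1-s)^{1-u}\,du
\]
is concave. Write $\Psi=\kappa^2\psi_s(\beta/\kappa)$. We have shown that $\Psi\le\psi_s(\beta)$ if $\beta\le2\ell$, and that $\Psi\le\beta^2K(s)/4$. Also $\Psi\le\beta^2/8$ for every $s\in(0,1]$, because $\psi_s''\le1/4$.

For $s\le0.026$ take $\beta=\ln\frac3{8s}$. Then $8/3\le\beta\le2\ell$ and $\Psi\le\ln(11/8)$. The expression in the lemma is at most
\[
\tfrac85\sqrt{11/8}+\tfrac14\ln(8/3)<2.122<17/8.
\]

For $s\ge0.026$ take $\beta=8/3$. We must prove that
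\begin{equation}\label{E:psi}
\tfrac85e^{\Psi/2}-\tfrac14\ln s\le67/24=2.7916\ldots.
\end{equation}
If $s\le0.2$, then $\beta\le2\ell$, and we bound the concave function $s\mapsto\psi_s(8/3)$ by a tangent. For larger $s$ we use the other two bounds on $\Psi$. This gives the following affine upper bounds, with coefficients rounded up.

\begin{center}\small
\begin{tabular}{c|l|c|c}
$s$&obtained from&bound on $\Psi$&endpoint bounds\\\hline
$[0.026,0.1]$&tangent to $\psi_s(8/3)$ at $0.06$&$0.145+4.76s$&$2.743,\ 2.759$\\
$[0.1,0.2]$&tangent to $\psi_s(8/3)$ at $0.15$&$0.434+1.79s$&$2.750,\ 2.780$\\
$[0.2,1/3]$&tangent to $16K(s)/9$ at $1/4$&$0.637+0.692s$&$2.761,\ 2.744$\\
$[1/3,1]$&$\Psi\le\beta^2/8$&$8/9$&$2.771,\ 2.496$
\end{tabular}
\end{center}

When $\Psi$ is replaced by an affine function, the left side of \eqref{E:psi} is convex in $s$. The last column bounds its values at the two ends of each interval. All of them are below $67/24$, so \eqref{E:psi} holds.
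\end{proof}

\end{document}
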